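\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sm}{\rho_{\mathrm{sm}}}
\newcommand{\lip}{\rho_{\mathrm{Lip}}}
\newcommand{\ca}{\rho_{\mathrm{ca}}}

\title{Sharp suboptimality exponents of error-based critics for the linearized sliding-mode dynamics of a fixed-wing UAV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how nearly optimal a critic that depends only on the tracking error can be for a fixed-wing unmanned aerial vehicle (UAV) under integral sliding mode control. The sliding-mode dynamics are linearized in the error, and their known drift is compensated. Their input gain is measured, varies by a factor $\kappa$, and may change arbitrarily fast. Performance is the worst-case ratio of the quadratic cost to the optimal cost. For the attitude subsystem, every $C^2$ critic with fixed weights has a ratio of order at least $\kappa^{4/5}$, whatever the number of neurons, and a quadratic critic attains this order. Then, a nonsmooth critic with a Lipschitz control law is constructed that attains the order $\kappa^{1/2}$, which no controller without preview can improve. For the airspeed subsystem, the best order for such critics is $\kappa^{2/3}$, with or without smoothness. Furthermore, all stabilizable single-input linear plants with a positive definite state weight are classified. The exponent for smooth critics is $1/2$ for Hurwitz plants, $1$ for exponentially unstable plants, and otherwise $2n/(2n+1)$, where $n$ is the size of the largest Jordan block on the imaginary axis. Finally, closed-form bounds show that the airspeed loss is positive for every $\kappa>1$, but small in narrow flight envelopes.
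\end{abstract}

\section{Introduction}

A fixed-wing UAV has to reject disturbances while spending little control energy. One way to pursue both aims is to divide the control law into two parts. An integral sliding mode controller removes the disturbances, and adaptive dynamic programming (ADP) with an actor-critic structure \cite{VL} optimizes the motion on the sliding manifold \cite{FY}. Zhang, Zhang and Dong \cite{ZZD} developed such a scheme for the attitude and airspeed of a fixed-wing UAV. They treat the sliding-mode problem as time-invariant and approximate its value function by a neural network of the tracking error. Their stability theorem asserts uniform ultimate boundedness, and the resulting law is described as nearly optimal.

However, the input matrix on the sliding manifold still depends on the attitude, the angle of attack and the sideslip angle. It is known that the value function of a tracking problem depends on more than the error. When the reference comes from an autonomous generator, the generator state can be added to the critic \cite{KDBD,ML}. This remedy is not available when the flight condition is imposed on line by a pilot, a guidance loop or the wind.

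The loss of an on-line controller can be measured by its competitive ratio, which compares its cost with the optimum in hindsight. Optimal ratios are known for given linear dynamics with additive disturbances \cite{GH,SLH}. For discrete-time systems with time-varying dynamics and well-conditioned costs, predictive control with a sufficiently long preview has a ratio exponentially close to one \cite{Lin}. In another direction, nonlinear state feedback is known to outperform linear feedback for some linear systems with time-varying uncertainty \cite{BM}. These results leave three questions open for the architecture of \cite{ZZD}.
\begin{itemize}
\item Enlarging the network reduces its approximation error. How much loss remains when the critic is an arbitrary smooth function of the error?
\item How much of this loss is caused by the critic, and how much by ignorance of the future flight condition?
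\item Can the part caused by the critic be removed without adding inputs to the network?
\end{itemize}

We answer these questions up to constant factors for the linearized, drift-compensated dynamics, in terms of the range $\kappa$ of an input gain with no rate limit. The contributions are the following.
\begin{enumerate}
\item The best ratio of a fixed $C^2$ critic is determined for every stabilizable single-input plant with a positive definite state weight, and for the coupled attitude subsystem. Its order is $\kappa^{2/3}$ for airspeed and $\kappa^{4/5}$ for attitude (Theorem~\ref{th1}).
\item Every controller without preview, including a learning actor, has a ratio of order at least $\kappa^{1/2}$ (Theorem~\ref{th2}). This is the benchmark for the critics.
\item A critic with one nonsmooth term attains this benchmark for the attitude subsystem. For a single-input plant $(A,b)$ it does so whenever $b$ is not an eigenvector of $A$. If $b$ is an eigenvector, as in the airspeed subsystem, no Lipschitz critic improves on the smooth order (Theorem~\ref{th3}).
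\end{enumerate}
To our knowledge these exponents for critics are new. The benchmark resembles the square-root law of on-line search \cite{EFKT}. The proofs borrow low-gain Riccati feedback \cite{LowGain}, the gain margin of the linear quadratic regulator \cite{SA}, and norms as Lyapunov functions of linear inclusions \cite{MP}.

Section~\ref{s2} sets up the models. Section~\ref{s3} contains the designs and the lower bounds. Section~\ref{s4} gives explicit examples, and Section~\ref{s5} concludes.

\section{Problem formulation}\label{s2}

\subsection{Fixed-wing UAV model}

On the integral sliding manifolds of \cite{ZZD}, the attitude error $e_\Theta\in\mathbb R^3$ and the airspeed error $e_V$ obey
\begin{equation}\label{uav}
\dot e_\Theta=z_\Theta,\qquad
\dot z_\Theta=R_\Theta\mathcal I^{-1}M_a-\ddot\Theta_d,\qquad
\dot e_V=\frac{T_{xa}\cos\alpha\cos\beta-D}{m}-g_v-\dot V_d .
\end{equation}
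Here $M_a$ and $T_{xa}$ are the moment and thrust supplied by ADP, $\mathcal I$ is the inertia matrix, $m$ is the mass, $D$ is the drag, and $g_v$ is the gravity term. The angles of attack and sideslip are $\alpha$ and $\beta$, and $\Theta_d$, $V_d$ are the references. For $\Theta=[\phi,\theta,\psi]^T$,
\[
R_\Theta=\begin{bmatrix}1&\sin\phi\tan\theta&\cos\phi\tan\theta\\0&\cos\phi&-\sin\phi\\0&\sin\phi\sec\theta&\cos\phi\sec\theta\end{bmatrix}.
\]

\begin{assumption}\label{a1}
The known terms $\ddot\Theta_d$ and $D/m+g_v+\dot V_d$ are cancelled by the sliding mode part of the controller, whose effort is not charged.
\end{assumption}

\begin{assumption}\label{a2}
The matrix $R_\Theta$ is evaluated on the reference, which is correct to first order in the error. The angles $\Theta_d,\alpha,\beta$ are measured exogenous signals, measurable in time. They are limited only by $|\theta_d|\le\arccos(1/\kappa)$ in the attitude subsystem and by $\cos\alpha\cos\beta\ge1/\kappa$ in the airspeed subsystem.
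\end{assumption}

Assumption~\ref{a1} favours the scheme, since a persistent drift generally makes the undiscounted cost infinite. As in \cite{ZZD}, no bound on the rate of the flight condition is prescribed.

\subsection{Control-oriented model}

The two subsystems are studied separately. Each has the form $\dot x=Ax+BG(t)u$ with $G(t)$ invertible and running cost $x^TQx+u^TRu$, where $Q,R>0$. With $v=Gu\in\mathbb R^q$ and $N=GR^{-1}G^T$, this becomes
\begin{equation}\label{model}
\dot x=Ax+Bv,\qquad J=\int_0^\infty\big(x^TQx+v^TN(t)^{-1}v\big)\,dt .
\end{equation}
We consider two models.
\begin{description}
\item[Model (S).] $B=b\ne0$ is a column, $(A,b)$ is any stabilizable pair, and $N=g^2$ with $1\le g(t)\le\kappa$. After rescaling time and input, the airspeed subsystem is the case $A=0$, $b=Q=1$.
\item[Model (A).] This is the attitude subsystem, with $x=[e_\Theta^T,z_\Theta^T]^T$, $G=R_\Theta\mathcal I^{-1}$ and $q=3$.
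\end{description}

The matrix $R_\Theta R_\Theta^T$ has the constant eigenvectors $[1,0,\pm1]^T$ and $[0,1,0]^T$, with eigenvalues $(1\mp\sin\theta)^{-1}$ and $1$. Rotate $e_\Theta$, $z_\Theta$ and $v$ to this basis, which leaves $A$ and $B$ unchanged. In both models there is then a constant $\mu\in(0,1]$, independent of $\kappa$, such that
\begin{equation}\label{diag}
\mu\operatorname{diag}(g_i^2)\le N\le\mu^{-1}\operatorname{diag}(g_i^2),\qquad 1\le g_i\le\kappa,
\end{equation}
and at each time at most one $g_i$ exceeds $1$. In Model (A), $g_1=\sec\max\{\theta_d,0\}$, $g_2=\sec\min\{\theta_d,0\}$ and $g_3=1$.

Let $N_0$ be an admissible value of $N$ with all $g_i=1$, and $N_1$ one with $g_1=\kappa$. By \eqref{diag} and the min-max principle,
\begin{equation}\label{N1}
N_1=\Lambda dd^T+N',\qquad \mu\kappa^2\le\Lambda\le\kappa^2/\mu,\qquad 0\le N'\le I/\mu,
\end{equation}
where $d$ is a unit eigenvector for the largest eigenvalue $\Lambda$. We write $b=Bd$ in both models, with $d=1$ in Model (S).

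A critic $V(x)$ generates the law $u=-\frac12R^{-1}G^TB^T\nabla V$, that is,
\begin{equation}\label{critic}
v=-N(t)f(x),\qquad f=\tfrac12B^T\nabla V .
\end{equation}
This is the actor of \cite{ZZD} with fixed weights. It uses the current $G(t)$, although $V$ does not.

\medskip
\noindent\textit{Control objective:} choose the controller so that $J$ is within the smallest possible factor of the optimal cost, for every initial error and every admissible signal.

\subsection{Preliminaries}

\begin{definition}
Let $J^*(x_0,N)$ be the infimum of $J$ when the whole signal is known. The ratio of a controller is the least $c$ such that $J\le cJ^*$ for all $x_0$ and all admissible signals. A solution that escapes in finite time has infinite cost. The infimum of the ratio is denoted by
\begin{itemize}
\item $\sm$ over \emph{smooth critics}, for which $V\in C^2$;
\item $\lip$ over \emph{Lipschitz critics}, for which $V$ is differentiable along the range of $B$ and $f$ is locally Lipschitz;
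\item $\ca$ over \emph{causal controllers}, whose input on $[0,t]$ depends only on $x_0$ and on the signal on $[0,t]$.
\end{itemize}
All controllers may depend on $\kappa$. Clearly $1\le\ca\le\lip\le\sm$.
\end{definition}

\begin{notation}
$\|\cdot\|$ is the Euclidean norm or its induced norm. The letter $C$ denotes positive constants that depend on $A,B,Q,\mu$, but not on $\kappa$, the signal or $x_0$. We write $X\asymp Y$ for $Y/C\le X\le CY$. Given $L$ with $LB=I$ and $\|L\|\le C$, put $\sigma=Lx$ and $y=x-B\sigma$, so that
\begin{equation}\label{split}
\dot\sigma=v+LAx,\qquad \dot y=(I-BL)Ax .
\end{equation}
Finally, $T_i\in[1/\kappa,1]$ is the solution of $T_i\int_0^{T_i}g_i^2\,dt=1$.
\end{notation}

\begin{proposition}\label{p1}
(i) We have $J^*\le C\|x_0\|^2$ and
\begin{equation}\label{low}
\|y(0)\|^2+\sum_iT_i\sigma_i(0)^2\le CJ^*.
\end{equation}
In particular $\|x_0\|^2\le C\kappa J^*$, and $\|x_0\|^2\le CJ^*$ if $N\equiv N_0$.

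(ii) If $0<s\le\kappa$ and $N=N_1$ on $[0,s/\kappa^2]$, then $J^*(b,N)\le C/s$.
\end{proposition}

\begin{proof}
(i) A fixed stabilizing feedback for $v$ gives the upper bound, since $N^{-1}\le I/\mu$. Now take any input with finite cost $J$. By \eqref{split}, $\|y(0)\|^2\le2\int\|y\|\|\dot y\|\le CJ$. At some $t\le T_i$ we have $\sigma_i(t)^2\le CJ/T_i$. Also $\int v_i^2/g_i^2\le CJ$ by \eqref{diag}. The Cauchy--Schwarz inequality gives
\[
|\sigma_i(0)|\le C\sqrt J\Big[T_i^{-1/2}+\Big(\int_0^{T_i}g_i^2\Big)^{1/2}+T_i^{1/2}\Big]\le C\sqrt{J/T_i}.
\]

(ii) Apply $v=-d/\tau$ on $[0,\tau]$, where $\tau=s/\kappa^2\le1/\kappa$. The input costs $1/(\Lambda\tau)\le C/s$, the state costs at most $C\tau$, and $\|x(\tau)\|\le C\tau$. Continue with a stabilizing feedback and note that $\tau\le1/s$.
\end{proof}

\begin{proposition}\label{p2}
Let $k(t)$ be measurable with $0<p\le k(t)\le C$. Under $v=-k(t)N(t)\sigma$,
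\[
\int_0^1\|x\|^2dt+\|x(1)\|^2\le CJ^*/p .
\]
\end{proposition}

\begin{proof}
By \eqref{split}, $\frac d{dt}(\|\sigma\|^2+\|y\|^2)\le-2k\sigma^TN\sigma+C\|x\|^2$. Hence the forward transition matrices on $[0,1]$ are bounded by $C$, and $\int_0^1k\sigma^TN\sigma\le C\|x_0\|^2$. By linearity and \eqref{low}, it suffices to prove that $\|x(T)\|^2\le CT/p$ when $x_0$ is the $i$th column of $B$ and $T=T_i$.

For this solution $\|y(T)\|\le CT$. For $j\ne l$, \eqref{diag} gives $|N_{jl}|\le Cg_jg_l\le C(g_j+g_l)$, because one of $g_j,g_l$ equals $1$. Therefore
\[
\dot\sigma_j=-kN_{jj}\sigma_j+r_j,\qquad |r_j|\le C\Big(kg_j+k\sum_lg_l|\sigma_l|+1\Big).
\]
Put $\omega(t)=\exp(-\int_t^TkN_{jj})$. Then
\[
\int_0^T\omega^2kg_j^2\le C,\qquad\int_0^Tkg_l^2\sigma_l^2\le C,\qquad\int_0^Tk\le CT .
\]
The Cauchy--Schwarz inequality yields $\int_0^T\omega|r_j|\le C\sqrt T$. Thus $|\sigma_j(T)|\le C\sqrt T$ for $j\ne i$, and $|\sigma_i(T)|\le e^{-\mu p/T}+C\sqrt T$. Since $e^{-2\mu p/T}\le CT/p$, the claim follows.
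\end{proof}

The next estimates are a quantitative form of null controllability with vanishing energy \cite{PZ}.

\begin{proposition}\label{p3}
Let $\dot x=Ax+bv$ be a stabilizable single-input system with no eigenvalue in the open right half-plane. Let $n\ge1$ be the size of its largest Jordan block on the imaginary axis. There are $\delta>0$ and $\tau_0\ge2$ such that the following hold for $\tau\ge\tau_0$.

(i) If $x_0=b$ and $\int_0^\tau|v|\le\delta$, then $\int_0^\tau\|x\|^2\ge\delta\tau^{2n-1}$.

(ii) Every $x_0$ admits an input with $\int_0^\infty v^2\le C\|x_0\|^2/\tau$ and $\int_0^\infty\|x\|^2\le C\tau^{2n-1}\|x_0\|^2$.
\end{proposition}

\begin{proof}
(i) Choose an imaginary eigenvalue $\zeta$ and a complex row $w$ with $w(A-\zeta I)^n=0$ and $w(A-\zeta I)^{n-1}\ne0$. The latter row is a left eigenvector, so stabilizability implies that it does not annihilate $b$. Hence $we^{At}b=e^{\zeta t}\chi(t)$ for a polynomial $\chi$ of degree exactly $n-1$. For large $\tau$, small $\delta$ and $t\in[\tau/2,\tau]$,
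\[
|wx(t)|\ge|\chi(t)|-\delta\max_{[0,\tau]}|\chi|\ge\tau^{n-1}/C .
\]
Integrate, and decrease $\delta$ if necessary.

(ii) The stable modes contribute at most $C(\|x_0\|^2+\int v^2)$. We may therefore assume that all eigenvalues are imaginary, so that $(A,b)$ is controllable. In complex Jordan coordinates, the squared norm of $e^{-A^Tt}\xi$ is a nonnegative polynomial of degree at most $2n-2$. Rescaling time and using the equivalence of norms on such polynomials gives $\int_0^{\tau-1}\|e^{-A^Tt}\xi\|^2dt\ge\tau\|\xi\|^2/C$. Controllability gives
\[
\int_t^{t+1}|b^Te^{-A^Tr}\xi|^2dr\ge\|e^{-A^Tt}\xi\|^2/C .
\]
Consequently the Gramian $\int_0^\tau e^{-At}bb^Te^{-A^Tt}dt$ is at least $\tau I/C$. The minimum-energy input that reaches the origin at time $\tau$ has $\int v^2\le C\|x_0\|^2/\tau$. Thus $\int|v|\le C\|x_0\|$, and $\|x\|\le C\tau^{n-1}\|x_0\|$ on $[0,\tau]$.
\end{proof}

\section{Main Results}\label{s3}

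\subsection{Smooth critic design and its limit}

Define the exponent
\begin{equation}\label{gamma}
\gamma=\begin{cases}
1/2,&A\text{ is Hurwitz},\\
1,&A\text{ has an eigenvalue with positive real part},\\
2n/(2n+1),&\text{otherwise},
\end{cases}
\end{equation}
where $n$ is the size of the largest Jordan block on the imaginary axis. Thus $\gamma=2/3$ for airspeed and $\gamma=4/5$ for attitude.

Put $\nu=2n$ in the last case of \eqref{gamma} and $\nu=1$ in the other two. Let $P_\varepsilon>0$ be the stabilizing solution of
\begin{equation}\label{are}
A^TP_\varepsilon+P_\varepsilon A-\mu P_\varepsilon BB^TP_\varepsilon+\varepsilon^\nu I=0 .
\end{equation}
In Model (A), $P_\varepsilon$ is the Kronecker product of the solution for a scalar double integrator with $I_3$. Hence $B^TP_\varepsilon B$ is a scalar matrix in both models. The quadratic critic is
\begin{equation}\label{quad}
V=x^TP_\varepsilon x,\qquad\varepsilon=\kappa^{\gamma-1}.
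\end{equation}

\begin{theorem}\label{th1}
For Models (S) and (A), $\sm\asymp\kappa^\gamma$. The critic \eqref{quad} attains this order.
\end{theorem}

\begin{proof}
\textit{Step 1: the upper bound.} Since $N\ge\mu I$, equation \eqref{are} gives
\begin{equation}\label{Vdot}
\dot V\le-\varepsilon^\nu\|x\|^2-v^TN^{-1}v .
\end{equation}
If $\gamma=1$, or if $\kappa$ is bounded, this yields $J\le C\|x_0\|^2\le C\kappa J^*$, which is enough. We may therefore assume that $\kappa$ is large in the rest of the proof, and that $\gamma<1$ in this step.

Write $B^TP_\varepsilon B=pI$. We claim that
\begin{equation}\label{Peps}
P_\varepsilon\le C\varepsilon I,\qquad p\ge\varepsilon/C .
\end{equation}
Recall that $x_0^TP_\varepsilon x_0$ is the minimum of $\int(\varepsilon^\nu\|x\|^2+\|v\|^2/\mu)$. For Hurwitz $A$, the input $v=0$ gives the first bound, and $P_\varepsilon\ge\varepsilon P_1$ gives the second. Otherwise use Proposition~\ref{p3} with $\tau=1/\varepsilon$, applied to the scalar double integrator in Model (A). Part (ii) gives the first bound. For the second, start from $b$. Either $\int_0^\tau|v|>\delta$, so that $\int v^2\ge\delta^2\varepsilon$, or part (i) gives $\varepsilon^{2n}\int\|x\|^2\ge\delta\varepsilon$.

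By \eqref{Peps}, $L=B^TP_\varepsilon/p$ is bounded, and the control law is $v=-pN\sigma$. Inequality \eqref{Vdot} and Propositions~\ref{p1} and~\ref{p2} give
\[
J\le V(x_0)+C\int_0^1\|x\|^2dt+C\varepsilon^{-\nu}V(x(1))
\le C(\varepsilon\kappa+\varepsilon^{-1}+\varepsilon^{-\nu})J^*\le C\kappa^\gamma J^*.
\]

\textit{Step 2: linearization and a norm.} Let an arbitrary smooth critic have ratio $c$. We may assume that $c\le\kappa$. The initial state $0$ shows that $f(0)=0$. Put $K=f'(0)$. For a fixed signal, start from $\eta x_0$, divide the solution by $\eta$, and let $\eta\to0$. The result converges uniformly on bounded intervals to the solution under $v=-NKx$. Hence the cost $J_K$ of this linear law also satisfies $J_K\le cJ^*$.

Define
\[
\|x\|_*=\sup_{N(\cdot)}J_K(x,N)^{1/2}.
\]
This is a supremum of seminorms, and Proposition~\ref{p1}(i) gives
\begin{equation}\label{norm}
\|x\|/C\le\|x\|_*\le C\sqrt c\,\|x\| .
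\end{equation}
The matrices $F_i=A-BN_iK$, $i=0,1$, are Hurwitz because all costs are finite. Admissible signals can be concatenated, so $\|e^{tF_i}\|_*\le1$ for $t\ge0$ in the induced norm.

\textit{Step 3: the size of the gain.} For any Hurwitz matrix $F$, row $w$ and vector $x$,
\begin{equation}\label{trace}
(wx)^2\le2|\tr F|\int_0^\infty(we^{tF}x)^2dt .
\end{equation}
Indeed, let $X>0$ solve $FX+XF^T+xx^T+\eta I=0$ with $\eta>0$. Multiplying by $X^{-1}$ and taking traces gives $x^TX^{-1}x\le2|\tr F|$. Now use $(wx)^2\le(wXw^T)(x^TX^{-1}x)$ and let $\eta\to0$.

Apply \eqref{trace} to $F_0$ and the rows of $K$. Since $\int\|Ke^{tF_0}x\|^2dt\le Cc\|x\|^2$, we obtain $\|K\|^2\le Cc(1+\|K\|)$. Thus $\|K\|\le Cc$.

Put $\ell=d^TK$ and $k_0=\ell b$. By \eqref{N1},
\[
F_1=A'-\Lambda b\ell,\qquad A'=A-BN'K,\qquad\|A'\|\le Cc .
\]
Proposition~\ref{p1}(ii) with $s=\kappa$ gives $\Lambda\int(\ell e^{tF_1}b)^2dt\le Cc/\kappa$. So \eqref{trace} yields $k_0^2\le C(\Lambda|k_0|+c)\,c/(\kappa\Lambda)$, and therefore
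\begin{equation}\label{k0}
|k_0|\le Cc/\kappa .
\end{equation}

\textit{Step 4: a short interval of high gain.} Set $s=\kappa/(C_1c)$ and $\tau=s/\kappa^2$. By \eqref{k0}, the constant $C_1\ge1$ can be chosen so that $\Lambda\tau|k_0|\le1$. By \eqref{norm},
\[
\tau\|A'\|_*\le C\tau c^{3/2}\le C\kappa^{-1/2}.
\]
Let $Z=e^{-\Lambda\tau b\ell}=e^{\tau(F_1-A')}$. Iterating the variation of constants formula around the contraction $e^{tF_1}$ gives, for large $\kappa$,
\begin{equation}\label{Z}
\|Z-e^{\tau F_1}\|_*\le e^{\tau\|A'\|_*}-1\le1/6 .
\end{equation}
We draw two conclusions.

First, $Zb=e^{-\Lambda\tau k_0}b$, so $\|e^{\tau F_1}b\|_*\ge(e^{-1}-1/6)\|b\|_*\ge\|b\|_*/5$. Use $N_1$ on $[0,\tau]$ and take the supremum over all continuations. Each of these signals has $J^*(b,N)\le C/s$. Hence
\begin{equation}\label{bstar}
\|b\|_*^2\le Cc/s\le Cc^2/\kappa .
\end{equation}

Second, $I-Z=\xi b\ell$, where $\xi=\int_0^{\Lambda\tau}e^{-k_0t}dt\ge\Lambda\tau/e\ge\kappa/(Cc)$. Since $\|I-Z\|_*\le3$ by \eqref{Z}, every $x$ satisfies $\xi|\ell x|\,\|b\|_*\le3\|x\|_*$.

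Now consider the low-gain solution $x(t)=e^{tF_0}b$. It has $\|x(t)\|_*\le\|b\|_*$ for all $t$. The two conclusions give
\begin{equation}\label{key}
|\ell x(t)|\le Cc/\kappa\quad(t\ge0),\qquad\int_0^\infty\|x\|^2dt\le Cc^2/\kappa .
\end{equation}

\textit{Step 5: the exponent.} In Model (S), $N_0=1$, so the solution in \eqref{key} starts from $b$ and is driven by the input $v=-\ell x$.

\textit{Case 1: $A$ is Hurwitz.} Then \eqref{norm} and \eqref{bstar} give $c^2\ge\kappa/C$.

\textit{Case 2: $A$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta>0$.} Its left eigenvector $w$ has $wb\ne0$, and
\[
wx(t)=wb\,e^{\zeta t}\Big(1+\int_0^te^{-\zeta r}v(r)\,dr\Big).
\]
This diverges if $\sup|v|<\operatorname{Re}\zeta$. Hence $c\ge\kappa/C$.

\textit{Case 3: the remaining case.} By \eqref{key}, $\int_0^{\tau'}|v|\le\delta$ for $\tau'=\delta\kappa/(Cc)$. If $\tau'<\tau_0$, then $c\ge\kappa/C$. Otherwise Proposition~\ref{p3}(i) and \eqref{key} give $(\kappa/c)^{2n-1}\le Cc^2/\kappa$, that is, $c^{2n+1}\ge\kappa^{2n}/C$.

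In Model (A), the same solution satisfies $\ddot e_\Theta=-N_0Kx$, $e_\Theta(0)=0$ and $\dot e_\Theta(0)=d$. The scalar $\vartheta=d^TN_0^{-1}e_\Theta/(d^TN_0^{-1}d)$ therefore obeys
\[
\vartheta(0)=0,\qquad\dot\vartheta(0)=1,\qquad|\ddot\vartheta|\le C|\ell x|\le Cc/\kappa .
\]
Also $\int(\vartheta^2+\dot\vartheta^2)\le Cc^2/\kappa$. Case 3 with $n=2$ gives $c^5\ge\kappa^4/C$.
\end{proof}

\begin{remark}
The activation functions in \cite{ZZD} are polynomials. The lower bound thus covers every choice of their weights, and every enlargement of the network by $C^2$ neurons. In Model (A) it allows arbitrary coupling between the three axes.
\end{remark}

\begin{remark}
The lower bound uses only arbitrarily small initial errors, so it persists if $R_\Theta$ is evaluated at the actual attitude. The limit in Step 2 is unchanged, and reusing the same input $v$ shows that the rescaled optimal cost has upper limit at most $J^*$. The bound also persists if only $C^\infty$ signals are admitted. Under mollification of the signal, the cost of the critic is lower semicontinuous by Fatou's lemma, while $J^*$ is upper semicontinuous by dominated convergence.
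\end{remark}

\subsection{Gain-scheduled design and the causal limit}

From now on, let $P_1$ solve \eqref{are} with $\varepsilon=1$, write $B^TP_1B=hI$, and put
\begin{equation}\label{choice}
L=B^TP_1/h,\qquad W=x^TP_1x,\qquad p=\kappa^{-1/2}.
\end{equation}
For Model (S), with $\mu=1$, we let the critic read the current gain by taking $V=(p+g^{-2})W$. The control law is
\begin{equation}\label{sched}
v=-(1+pg^2)h\sigma .
\end{equation}

\begin{theorem}\label{th2}
For Models (S) and (A), $\ca\ge\kappa^{1/2}/C$. In Model (S), the law \eqref{sched} has ratio at most $C\kappa^{1/2}$.
\end{theorem}

\begin{proof}
\textit{Step 1: the lower bound.} Run a causal controller of ratio $c$ from $x_0=b$ with $N\equiv N_1$. Its cost is at most $Cc/\kappa$, so $\int(d^Tv)^2\le C\Lambda c/\kappa$. At time $\tau=s/\kappa^2$, equation \eqref{split} gives
\[
|d^T\sigma(\tau)-1|\le C\sqrt{sc/\kappa}.
\]
This is at most $1/2$ for $s=\kappa/(C_1c)$ with a large constant $C_1\ge1$.

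Now switch the signal to $N_0$ at time $\tau$. By causality, $x(\tau)$ is unchanged. The remaining cost is at least $1/C$ by Proposition~\ref{p1}(i), while $J^*\le C/s$ by part (ii). Hence $c\ge s/C$, that is, $c^2\ge\kappa/C$.

\textit{Step 2: the upper bound.} Under \eqref{sched}, $\dot W=-\|x\|^2-(1+2pg^2)h^2\sigma^2$. Proposition~\ref{p2} with $k=h(p+g^{-2})$ then gives $\int_0^\infty\|x\|^2\le CJ^*/p$. Moreover,
\[
\int_0^\infty\frac{v^2}{g^2}\,dt\le2h^2\int_0^\infty(1+p^2g^2)\sigma^2dt\le C\int_0^\infty\|x\|^2dt+pW(x_0).
\]
Thus $J\le C(p^{-1}+p\kappa)J^*\le C\kappa^{1/2}J^*$.
\end{proof}

\subsection{Nonsmooth critic design}

The proof of Theorem~\ref{th1} shows that a good critic must have a small gain on the range of $B$. A smooth critic is nearly linear at the origin, and it cannot combine this with a fast recovery when the actuator is weak. However, a rate error builds up an angle error only when the actuator has been too weak to remove it. The angle error can therefore be used to raise the gain.

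With the choices \eqref{choice} and a constant $\lambda>0$, define
\begin{equation}\label{huber}
V=p\|\sigma\|^2+\|y\|^2+\lambda H(\|\sigma\|,\|y\|),\qquad
H(r,a)=\begin{cases}r^2,&r\le a,\\2ar-a^2,&r\ge a.\end{cases}
\end{equation}
Here $H$ is Huber's function \cite{Huber} with a state-dependent threshold. The law \eqref{critic} becomes
\begin{equation}\label{law}
v=-kN\sigma,\qquad k=p+\lambda\min\{1,\|y\|/\|\sigma\|\},
\end{equation}
with $k=p+\lambda$ when $\sigma=0$. The map $f=k\sigma$ is globally Lipschitz, since its second term is $\lambda$ times the projection of $\sigma$ onto the ball of radius $\|y\|$. In Model (A), $\|y\|$ is a constant multiple of $\|e_\Theta\|$. The second term is then a continuous relative of the classical variable structure law, whose amplitude is proportional to the position error \cite{Utkin}.

\begin{theorem}\label{th3}
(i) Consider Model (A), or Model (S) with $b$ not an eigenvector of $A$. There is a $\lambda$, independent of $\kappa$, for which the critic \eqref{huber} has ratio at most $C\kappa^{1/2}$. Hence $\lip\asymp\ca\asymp\kappa^{1/2}$.

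(ii) In Model (S) with $b$ an eigenvector of $A$, $\lip\asymp\sm\asymp\kappa^\gamma$.
\end{theorem}

\begin{proof}
\textit{Step 1: stability, uniformly in $\kappa$.} In case (i), $\operatorname{rank}[B,AB]=2q$. The constants in this step do not depend on $\lambda$. By \eqref{are}, there is $a_0>0$ such that
\begin{equation}\label{Wdot}
\dot W\le-a_0W+C\|\sigma\|^2-2hk\sigma^TN\sigma .
\end{equation}
Suppose that $W(x_0)=1$. Then $\|x\|\le C$ on $[0,1]$ and $\int_0^1k\sigma^TN\sigma\le C$. In particular,
\begin{equation}\label{small}
\int_0^1\|\sigma\|\min\{\|\sigma\|,\|y\|\}\,dt\le C/\lambda .
\end{equation}
By \eqref{diag} and \eqref{split},
\[
\Big|\frac d{dt}\big(\sigma_i|\sigma_i|\big)\Big|\le Ck\,g_i|\sigma_i|\sum_jg_j|\sigma_j|+C\le Ck\sigma^TN\sigma+C .
\]
So the functions $\sigma_i|\sigma_i|$ have uniformly bounded variation on $[0,1]$. The functions $y$ are uniformly Lipschitz there.

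We claim that $\int_0^1\|\sigma\|^2\to0$ as $\lambda\to\infty$, uniformly in $\kappa$, the signal and $x_0$. Take any sequence of such solutions with $\lambda\to\infty$. By the theorems of Helly and Arzel\`a--Ascoli, along a subsequence $\sigma$ converges pointwise and $y$ converges uniformly. By dominated convergence and \eqref{small}, the limits satisfy
\[
\dot y=(I-BL)A(B\sigma+y),\qquad\|\sigma\|\,\|y\|=0
\]
almost everywhere. Almost everywhere on $\{y=0\}$ we have $\dot y=0$. There $AB\sigma$ lies in the range of $B$, and the rank condition gives $\sigma=0$. Hence the limit $\sigma$ vanishes almost everywhere, which proves the claim.

By \eqref{Wdot}, we can now fix $\lambda$ so that $W(x(1))\le\frac12(1+e^{-a_0})$ for all these solutions. The closed loop is positively homogeneous, and shifted signals are admissible. Iteration gives
\begin{equation}\label{tail}
\int_t^\infty\|x\|^2\le C\|x(t)\|^2\qquad(t\ge0).
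\end{equation}

\textit{Step 2: the cost.} Along any solution, $k$ is a measurable function of time with values in $[p,1+\lambda]$. Proposition~\ref{p2} and \eqref{tail} give $\int_0^\infty\|x\|^2\le CJ^*/p$.

The critic \eqref{huber} has the continuous partial gradient $2f$ in $\sigma$. It is locally Lipschitz in $y$, with constant $C\|x\|$. By \eqref{split}, $\dot V\le-2v^TN^{-1}v+C\|x\|^2$ almost everywhere. Since $V\ge0$, it follows that $J\le V(x_0)+CJ^*/p$. Finally, $H(r,a)\le2ar$, and \eqref{low} gives $\|\sigma(0)\|^2\le C\kappa J^*$ and $\|y(0)\|^2\le CJ^*$. Therefore
\[
V(x_0)\le C(p\kappa+1+\kappa^{1/2})J^*\le C\kappa^{1/2}J^*.
\]
Together with Theorem~\ref{th2}, this proves (i).

\textit{Step 3: the eigenvector case.} Let $Ab=ab$. All other modes are uncontrollable, hence stable. So $\gamma$ equals $1/2$, $2/3$ or $1$ according as $a<0$, $a=0$ or $a>0$. Theorem~\ref{th1} supplies the upper bound, and Theorem~\ref{th2} supplies the lower bound for $a<0$. Let a Lipschitz critic have ratio $c$, and start from $x_0=b$. Then
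\[
x=\sigma b,\qquad\dot\sigma=a\sigma-g^2f(\sigma b),\qquad\sigma(0)=1 .
\]

Suppose that $a=0$. In the clock $r=\int_0^tg^2$, the solution satisfies $d\sigma/dr=-f(\sigma b)$ and does not depend on the signal. The signal $g\equiv\kappa$ shows that $\int(d\sigma/dr)^2dr\le Cc/\kappa$. Hence $\sigma\ge1/2$ for $r\le2s$, where $s=\kappa/(C_1c)$ and $C_1\ge1$ is large. Take $g=\kappa$ until $r=s$, and $g=1$ afterwards. The cost is at least $s/C$, while $J^*\le C/s$. Thus $c\ge s^2/C$, that is, $c^3\ge\kappa^2/C$.

Suppose that $a>0$. If $f(\sigma_0b)\le a\sigma_0$ for some $\sigma_0\in(0,1]$, then the solution with $g\equiv1$ never passes below $\sigma_0$, and its cost is infinite. So $f(\sigma b)>a\sigma$ on $(0,1]$. With $g\equiv\kappa$, the solution decreases to $0$ and $v^2/g^2=\kappa^2f^2\ge-f\dot\sigma$. Hence $J\ge\int_0^1f(\sigma b)\,d\sigma\ge a/2$, while $J^*\le C/\kappa$. Thus $c\ge\kappa/C$.
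\end{proof}

\subsection{Design procedure}

Under Assumptions~\ref{a1} and~\ref{a2}, the following procedure attains the best causal order in each subsystem.

\textit{Step 1:} Move the known drift terms of \eqref{uav} into the sliding mode control laws. Compute the gain range $\kappa$ of each subsystem from the flight envelope.

\textit{Step 2:} For attitude, solve \eqref{are} with $\varepsilon=1$ and use the critic \eqref{huber}. Theorem~\ref{th3} shows that a suitable $\lambda$ exists, but its proof does not supply a numerical value.

\textit{Step 3:} For airspeed, give the critic the measured value of $\cos\alpha\cos\beta$ and use \eqref{sched}. By Theorem~\ref{th3}(ii), a Lipschitz critic cannot reach the order $\kappa^{1/2}$ without an additional input.

Table~\ref{t1} collects the optimal orders.

\begin{table}[ht]
\centering
\caption{Order of the best achievable ratio.}\label{t1}
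\begin{tabular}{lccc}
\toprule
Plant&Smooth critic&Lipschitz critic&Causal controller\\
\midrule
Attitude subsystem&$\kappa^{4/5}$&$\kappa^{1/2}$&$\kappa^{1/2}$\\
Airspeed subsystem&$\kappa^{2/3}$&$\kappa^{2/3}$&$\kappa^{1/2}$\\
Model (S), $b$ not an eigenvector&$\kappa^\gamma$&$\kappa^{1/2}$&$\kappa^{1/2}$\\
Model (S), $b$ an eigenvector&$\kappa^\gamma$&$\kappa^\gamma$&$\kappa^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Numerical examples}\label{s4}

The theorems describe the growth in $\kappa$. This section gives explicit constants for the airspeed subsystem $\dot x=gu$, $J=\int(x^2+u^2)\,dt$. All values come from closed formulas.

\textit{Example 1: narrow envelopes.} For every $\kappa\ge1$,
\begin{equation}\label{explicit}
\frac{\kappa+1}{2\sqrt\kappa}\le\lip\le\sm\le1+\frac{(\kappa-1)^2}{4(\kappa+1)} .
\end{equation}
For the lower bound, start from $x_0=1$ and use the clock $r=\int g^2$. The numbers $E=\int(dx/dr)^2dr$ and $U=\int x^2dr$ do not depend on $g$, and $EU\ge1/4$ by the Cauchy--Schwarz inequality. For constant $g$ we have $J=E+U/g^2$ and $J^*=1/g$. The average of $J/J^*$ over $g=1$ and $g=\kappa$ is $\frac12(\kappa+1)(E+U/\kappa)$, which is at least $(\kappa+1)/(2\sqrt\kappa)$.

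For the upper bound, take $V=\bar px^2$ with $\bar p=(1+1/\kappa)/2$. For a given signal, $J^*=\Pi(0)x_0^2$, where $\Pi(t)\in[1/\kappa,1]$ solves $-\dot\Pi=1-g^2\Pi^2$. Completing the square gives $J-J^*=\int g^2(\Pi-\bar p)^2x^2dt$. The bound follows from $|\Pi-\bar p|\le(1-1/\kappa)/2$, $\int g^2x^2dt=x_0^2/(2\bar p)$ and $J^*\ge x_0^2/\kappa$.

Both sides of \eqref{explicit} equal $1+(\kappa-1)^2/8+O((\kappa-1)^3)$ as $\kappa\to1$. Table~\ref{t2} shows that a well-chosen error-based critic loses less than one percent for $\kappa=1.2$, whereas every such critic can lose $25\%$ for $\kappa=4$.

\begin{table}[ht]
\centering
\caption{The bounds \eqref{explicit}, rounded outwards.}\label{t2}
\begin{tabular}{lcccc}
\toprule
$\kappa$&$1.2$&$2$&$4$&$10$\\
\midrule
Lower bound&$1.004$&$1.060$&$1.250$&$1.739$\\
Upper bound&$1.005$&$1.084$&$1.450$&$2.841$\\
\bottomrule
\end{tabular}
\end{table}

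\textit{Example 2: freezing the flight condition.} Solving the Hamilton--Jacobi--Bellman equation exactly for the current $g$ gives $V=x^2/g$ and $u=-x$. Let $x_0=1$, with $g=\kappa$ on $[0,1/\kappa]$ and $g=1$ afterwards. Then $x(1/\kappa)=e^{-1}$, so $J\ge e^{-2}$. The input $u=-1$ on $[0,1/\kappa]$ reaches the origin at cost $4/(3\kappa)$. The ratio is therefore at least $3\kappa/(4e^2)$. For large $\kappa$, this exact frozen-time solution is worse than the fixed critic \eqref{quad}, which ignores $g$.

\section{Conclusion}\label{s5}

We have determined, up to constant factors, how nearly optimal an error-based critic can be on the linearized, drift-compensated sliding-mode dynamics of a fixed-wing UAV. Smooth critics lose a factor of order $\kappa^{4/5}$ in attitude and $\kappa^{2/3}$ in airspeed, however large the network. For general single-input plants, their exponent is fixed by the spectrum and Jordan structure of $A$. One nonsmooth term in the attitude critic, and one extra input to the airspeed critic, reduce both losses to the order $\kappa^{1/2}$, which is optimal without preview.

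The bounds for critics concern fixed weights, which are the target of learning. While the weights are changing, only the causal lower bound is asserted. The worst-case signals change quickly, and the corresponding exponents under a rate limit on the flight condition remain open.

\end{document}
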